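# Nearly tight bounds on the total number of iterations of a small-update interior-point method with an exponential proximity function

Claude

*Autonomous unpublished manuscript*

## Abstract

Small-update interior-point methods are usually considered better in theory than large-update methods. For an exponential kernel function with parameter $q$, Amini and Haseli obtained the small-update bound $O(q^{3/2}\sqrt n\log(n/\varepsilon))$. We determine how far this bound can be improved for the default step size and for exact line search. We assume a constant threshold, the update $\theta=1/\sqrt n$, large $q$ and $n\ge q^2$. The default step takes $\Theta(q\sqrt n\log(n/\varepsilon))$ iterations on every problem, and exact line search takes $O(q^{5/4}\sqrt n\log(n/\varepsilon))$. When $\sqrt n\ge q^{22}\log(n/\varepsilon)$, we construct a problem and a slightly off-centre starting point for which the second bound is attained up to a factor $(\log q)^5$. The central path is a straight line, yet every barrier update of the run is expensive. For $q=\log n$, the small-update method is then asymptotically slower than the large-update method with the same kernel and the same line search.

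## 1. Introduction

Consider the linear optimization problem and its dual,
$$\min\{c^Tx: Ax=b,\ x\ge0\},\qquad \max\{b^Ty: A^Ty+s=c,\ s\ge0\},$$
where $x\in\mathbb R^n$ and $A$ has full row rank. Following Peng, Roos and Terlaky [3] and Bai, El Ghami and Roos [2], a kernel function $\psi$ supplies both a search direction and a proximity function $\Psi(v)=\sum_i\psi(v_i)$. Amini and Haseli [1] studied
$$\psi(t)=\frac{t^2-1}{2}+\frac{e^{q(1/t-1)}-1}{q}.\tag{1.1}$$
They proved the large-update bound $O(\sqrt n\log n\log(n/\varepsilon))$ for $q$ of order $\log n$, and the small-update bound $O(q^{3/2}\sqrt n\log(n/\varepsilon))$. Their analysis covers the default step size and every step that decreases $\Psi$ at least as much, in particular exact line search.

These bounds multiply the worst cost of one barrier update by the number of updates. One expensive update does not show that such a product is sharp, since its cost might be amortized over the rest of the run. We study the whole run.

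Throughout, the threshold $\tau\ge1$ is a constant, $\theta=1/\sqrt n$, $q\ge q_0(\tau)$, $n\ge q^2$ and $0<\varepsilon\le1$. The starting point is strictly feasible, with $\mu=1$ and $\Psi\le\tau$. Arithmetic is exact, and $e$ denotes the all-one vector.

**Theorem 1.1.** *With exact line search, the following hold.*

*(a) Every problem is solved in $O(q^{5/4}\sqrt n\log(n/\varepsilon))$ inner iterations.*

*(b) If $\sqrt n\ge q^{22}\log(n/\varepsilon)$, there are a problem with $n$ variables and central path $(x,s)=(\mu e,e)$, and a starting point with $s=e$ and $\|x-e\|=O(q^{-1}\log q)$, such that every outer iteration contains $\Omega(q^{5/4}(\log q)^{-5})$ inner iterations. The total is therefore*
$$\Omega\big(q^{5/4}(\log q)^{-5}\sqrt n\log(n/\varepsilon)\big).$$

**Theorem 1.2.** *With the default step size, the total number of inner iterations is $\Theta(q\sqrt n\log(n/\varepsilon))$ on every problem.*

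TABLE 1. Total number of inner iterations, divided by $\sqrt n\log(n/\varepsilon)$.

| Step size | Bound in [1] | Upper bound | Lower bound |
|---|---|---|---|
| Default | $O(q^{3/2})$ | $O(q)$ | $\Omega(q)$, on every problem |
| Exact line search | $O(q^{3/2})$ | $O(q^{5/4})$ | $\Omega(q^{5/4}/\log^5q)$, in Theorem 1.1(b) |

The large-update analysis of [1] uses only that $\Psi\le\tau$ before each update and that each step achieves the default decrease. It therefore applies to our example and gives the following comparison.

**Corollary 1.3.** *Let $q=\log n$ and $\log(n/\varepsilon)\le n^{1/3}$, with $n$ large. On the problem and starting point of Theorem 1.1(b), with exact line search, the small-update method needs*
$$\Omega\big(\sqrt n\,(\log n)^{5/4}(\log\log n)^{-5}\log(n/\varepsilon)\big)$$
*iterations. The large-update method, with $\theta=1/2$ and $\tau=n$, needs $O(\sqrt n\log n\log(n/\varepsilon))$.*

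Earlier lower bounds include the $\Omega(n^{1/3})$ bound of Todd and Ye [4] for long-step methods and the constructions based on winding central paths [5, 6, 7]. They do not concern the kernel parameter. We know of no earlier lower bound for a whole small-update run that grows with this parameter. Our problem is built while the algorithm runs, in the spirit of the resisting oracles of Nemirovski and Yudin [8]. We also use the familiar decay of the inverse of a band matrix [9].

Section 2 recalls the algorithm, and Section 3 proves Theorems 1.1(a) and 1.2. Section 4 introduces a class of problems on which the outcome of the line search can be prescribed. Section 5 proves Theorem 1.1(b), and Section 6 contains concluding remarks.

## 2. The generic primal-dual interior-point algorithm

Operations on vectors are componentwise. Put $z=xs/\mu$ and $v=\sqrt z$, and define
$$\Phi(z)=\psi(\sqrt z),\qquad w(z)=-2\Phi'(z)=z^{-3/2}e^{q(z^{-1/2}-1)}-1 .$$
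The search direction of [1] solves
$$A\Delta x=0,\qquad A^T\Delta y+\Delta s=0,\qquad \Delta x/x+\Delta s/s=w.$$
While $n\mu\ge\varepsilon$, an outer iteration replaces $\mu$ by $(1-\theta)\mu$ and then takes steps along this direction until $\Psi\le\tau$. There are $\Theta(\sqrt n\log(n/\varepsilon))$ outer iterations.

Write $\ell=\log q$. From now on $c$ and $C$ denote positive constants depending at most on $\tau$, and $\asymp$ means equality up to such constants. The symbol $\tilde O$ hides fixed powers of $\ell$. The symbol $o(1)$ refers to $q\to\infty$, uniformly in everything else.

Let $\|u\|_z^2=\sum_i z_iu_i^2$ and $g=\|w\|_z=\|\nabla\Psi(v)\|$. For a step size $\alpha$, put $\sigma=\alpha\Delta s/s$. With $S=\operatorname{diag}(s)$ and $Z=\operatorname{diag}(z)$,
$$\sigma=S^{-1}A^Tu,\qquad u=\alpha Q^{-1}AS^{-1}Zw,\qquad Q=AZS^{-2}A^T.\tag{2.1}$$
Thus $\sigma$ is an orthogonal projection of $\alpha w$ with respect to $\|\cdot\|_z$. After the step,
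$$z^+=z(1+\sigma)(1+\alpha w-\sigma)=z\big(1+(1+\sigma)\alpha w-\sigma^2\big).\tag{2.2}$$
Equivalently, $z^+=z(1+\alpha w)+r$, where $\sum r_i=0$ and $\sum|r_i|\le\alpha^2g^2/2$. Writing $w^+=w(z^+)$, we have
$$G(\alpha):=-2\frac{d\Psi}{d\alpha}=\sum_i z_iw_i^+\Big(w_i+2\sigma_iw_i-\frac{2\sigma_i^2}{\alpha}\Big).\tag{2.3}$$
The sum $\sum z_i^+$ is affine in $\alpha$, and $(x_is_i)^{-1/2}$ is strictly convex in $(x_i,s_i)$. Hence $\Psi$ is strictly convex along the direction, and *exact line search* returns the unique zero of $G$ that keeps $x$ and $s$ positive.

The *default step* is $\tilde\alpha=1/\psi''(\rho)$, where $\rho\in(0,1]$ solves $-\psi'(\rho)=2g$. It is feasible and decreases $\Psi$ by at least $\tilde\alpha g^2/4$ (see [2] and [1, Section 4]).

**Lemma 2.1.** *The function $w$ is decreasing, $w>-1$, and $z|w|\ge|z-1|$. Moreover:*

*(i) For $z\ge1-1/q$,*
$$|w|\asymp\min\{q|z-1|,1\},\quad \Phi\asymp\min\{q(z-1)^2,|z-1|\},\quad |zw'|\le Cq,\quad zw^2\le Cq\Phi.$$

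*(ii) For $1/2\le z\le1-1/q$, we have $w\ge c$ and $\Phi\asymp w/q$.*

*(iii) If $q\alpha\le c$ and $z\ge1-1/q$, then $z(1+\alpha w)$ lies between $z$ and $1$. Its distance from $1$ is at most $(1-\alpha)|z-1|$, and at most $(1-cq\alpha)|z-1|$ when $|z-1|\le1/q$.*

*Proof.* Parts (i) and (ii) follow by integrating $zw'=-(1+w)(3+qz^{-1/2})/2$ and $\Phi'=-w/2$ from $z=1$. Also $zw=z^{-1/2}e^{q(z^{-1/2}-1)}-z$, and the first term is at least $1$ exactly when $z\le1$. This gives $z|w|\ge|z-1|$, which together with (i) gives (iii). ∎

We call a coordinate *high* if $z\ge1+q^{-4/5}$. For such a coordinate, $1+w$ is smaller than any fixed power of $1/q$.

**Lemma 2.2.** *For both step sizes, every inner iteration starts with*
$$\Psi\le Cq,\qquad z\ge1-C\ell/q,\qquad \sqrt{2\Psi}\le g\le Cq^2.$$
*Moreover $\tilde\alpha g\asymp1/q$, so the default step decreases $\Psi$ by at least $cg/q$.*

*Proof.* Convexity of $\Phi$ and Lemma 2.1(i) give $\Phi(z/(1-\theta))\le C\Phi(z)+Cq\theta^2$. Hence $\Psi\le Cq$ after an update, and the steps decrease $\Psi$. The bound on $z$ follows from (1.1). The bounds on $g$ follow from $\psi''\ge1$ and Lemma 2.1.

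Finally, $e^{q(1/\rho-1)}=\rho^2(\rho+2g)$ implies $\rho\ge1/2$. Therefore $\psi''(\rho)=1+(q+2\rho)\rho^{-2}(\rho+2g)\asymp qg$. ∎

## 3. Iteration bounds valid for all problems

*Proof of Theorem 1.1(a).* We show that each step decreases $\Psi$ by at least
$$c\min\{\Psi/q,\ q^{-3/4}\sqrt\Psi\}.\tag{3.1}$$
Since $\Psi\le Cq$, an outer iteration then has $O(q^{5/4}+q\ell)$ steps.

If $g\ge q^{1/4}\sqrt\Psi$, the default step achieves (3.1). Otherwise, try $\alpha=c\min\{1/q,\ q^{-3/4}\Psi^{-1/2}\}$. This step is feasible because $\alpha g\le cq^{-1/2}$. Put $z'=z(1+\alpha w)$.

If $z_i'$ lies between $z_i$ and $1$, then $\Phi(z_i')\le(1-\alpha)\Phi(z_i)$ by convexity and $z|w|\ge|z-1|$. If not, then $z_i<1-1/q$ and $\Phi(z_i')\le\alpha w_i/2\le\Phi(z_i)/2$. Thus $\sum\Phi(z_i')\le(1-\alpha)\Psi$.

If $z_i'\le1$, then $w_i\ge0$ and
$$1+w(z_i')\le(1+w_i)(1+\alpha w_i)^{-q/2}\le2/(q\alpha).$$
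Since $|r_i|\le1/q$, we obtain $|w|\le C/(q\alpha)$ between $z_i'$ and $z_i^+$ for every $i$. Adding $r$ therefore increases $\Psi$ by at most $C\alpha g^2/q\le C\alpha\Psi/\sqrt q$. This proves (3.1). ∎

*Proof of Theorem 1.2.* We have $\|v\|\ge\sqrt n-\sqrt{2\Psi}\ge\sqrt n/2$. A default step changes $x^Ts$ by a relative amount of at most $\tilde\alpha g/\|v\|\le C/(q\sqrt n)$. The run reduces $x^Ts$ from at least $n/2$ to at most $2\varepsilon$, which gives the lower bound.

For the upper bound, fix an outer iteration and let $\tilde z$ be the vector before the update. By Lemma 2.2, the iteration has $O(q^{3/2})$ steps. If $v_i<1$, then $v_i\ge\rho$. Since $\psi''$ is decreasing, this gives $\tilde\alpha|\psi'(v_i)|\le1-v_i$. Hence $z(1+\tilde\alpha w)\le\max\{z,1\}$ in every coordinate. As $\sum|r_i|\le C/q^2$ in each step, we always have
$$z_i-1\le2(\tilde z_i-1)_++2/q+\bar r_i,\qquad \bar r_i\ge0,\quad \sum\bar r_i\le Cq^{-1/2}.$$
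If $z_i>1+4/q$, then $z_i-1\le4(\tilde z_i-1)_++2\bar r_i$, so $\Phi(z_i)\le C(\Phi(\tilde z_i)+\bar r_i)$. These coordinates contribute at most a constant $C_1$ to $\Psi$. All other coordinates satisfy $z_iw_i^2\ge cq\Phi(z_i)$.

While $\Psi\ge2C_1$, we thus have $g^2\ge cq\Psi$, and a step decreases $\Psi$ by at least $c\sqrt{\Psi/q}$. This lasts for $O(q)$ steps. Each remaining step decreases $\Psi$ by at least $c/q$, so there are $O(q)$ of them. ∎

## 4. A class of linear optimization problems

The idea is as follows. Each step lifts a group of coordinates from below $z=1$ to above it. Its second-order term pushes a fresh group below $z=1$, and this stops the line search. By choosing the coupling between the two groups, we choose the step size.

Assume $\sqrt n\ge q^{22}\log(n/\varepsilon)$, and set
$$\kappa=\frac{\ell}{\sqrt q},\quad h_0=\frac{\ell^2}{\sqrt q},\quad h=\frac{\ell^4}{\sqrt q},\quad M=\lceil\ell^{11}\sqrt q\rceil,\quad N=\lceil q^{20}\rceil .$$
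Our problems are $\min\{e^Tx:Ax=0,\ x\ge0\}$ with $Ae=0$. Their central path is $(\mu e,e)$.

We use disjoint blocks of coordinates $B_1,B_2,\dots$. Block $B_t$ consists of a *head* $D_t$ with $m_t$ coordinates and four *pads* with $N$ coordinates each. Coordinates not yet assigned to a block are *idle* and have zero columns in $A$. Each block carries a number $H_t$, and we shall always have
$$h/2\le H_t\le q,\qquad H_{t+1}\asymp H_t,\qquad m_t\le CH_t/h_0.\tag{4.1}$$
Put $\gamma_t=(\kappa/H_t)^{1/2}$, so that $\gamma_t^2m_t=O(1/\ell)$.

Choose orthonormal vectors $p_t,o_t\perp e$ that are supported in $B_t$, constant on each pad, and equal to $\gamma_t$ on $D_t$. To obtain them, take a unit vector $f\perp e$ equal to $\sqrt2\gamma_t$ on $D_t$, with suitable values on two pads and zero elsewhere. Take $f'=\pm(2N)^{-1/2}$ on the other two pads, and use $(f\pm f')/\sqrt2$. Row $t$ of $A$ is
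$$A_t=o_t+\lambda_tp_{t+1},\qquad 0\le\lambda_t\le1.$$
The rows are mutually orthogonal. The starting point will be $s=e$ and a vector $x\perp o_1$ that equals $1$ outside $B_1$.

We number the steps consecutively over the whole run. Block $B_{t+1}$ and row $t$ are chosen just before step $t$.

**Lemma 4.1.** *Adding row $t$ keeps the starting point feasible and does not change steps $1,\dots,t-1$.*

*Proof.* The starting vector $x$ and the earlier directions $\Delta x$ are constant on $B_{t+1}$. For $t\ge2$, their restrictions to $B_t$ lie in the span of $e$ and $p_t$, by (2.1). For $t=1$ we have $x\perp o_1$. So all these vectors are orthogonal to $A_t$. The earlier directions still solve their defining systems, whose solutions are unique. ∎

At the start of step $t$, put
$$R_t=\sum_{D_t}z_iw_i,\qquad \Gamma_t=\sum_{i\notin D_t}z_iw_i^2.$$
For a step size $\alpha_t$, put $a_t=q\alpha_t$ and $L_t=\alpha_tR_t$. We shall always have $R_t>0$. A head $D_j$ is *recent* if $t-\ell^2\le j<t$. We maintain the following properties.

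* **(P1)** $x$ and $s$ are constant on each head and each pad. On the idle coordinates, $x$ is constant and $s=1$.
* **(P2)** $|z-1|\le q^{-11}$ on pads and idle coordinates.
* **(P3)** $\sum_{D_j}|z_i-1|\le q^{1/8}H_j$ for every head.
* **(P4)** $z\ge1-1/q$ outside $D_t$. On each recent head $D_j$, $z\ge1+q^{-4/5}(2-(t-j)/\ell^2)$.
* **(P5)** $\|s-e\|_\infty\le q^{-1/4}$.

Property (P1) is preserved by symmetry. By (P4) and Lemma 2.1, $\Gamma_t\le Cq\Psi\le Cq^2$.

**Lemma 4.2.** *Assume (4.1) and (P1)–(P5). Write $\sigma=\sigma'+\sigma''$ for the parts of (2.1) caused by $w$ on $D_t$ and off $D_t$, respectively. For every $\lambda_t\in[0,1]$ the following hold.*

*(a) On $D_j$, $|\sigma'|\le C\kappa(L_t/H_t)4^{-|t-j|}$. Also $\|\sigma'\|_z^2\le C\kappa L_t^2/H_t$.*

*(b) $\|\sigma''\|_\infty\le C\alpha_t$ and $\|\sigma''\|_z\le\alpha_t\sqrt{\Gamma_t}$. The part of $\sigma''$ caused by $D_k$ is at most $C\alpha_t\gamma_k^2\big(\sum_{D_k}z_i\big)4^{-|j-k|}$ on $D_j$.*

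*(c) On $D_{t+1}$, $\sigma=\lambda_t(\beta+O(\alpha_t))$, where $\beta\asymp\kappa L_t/H_t$.*

*(d) If $\|\sigma\|_\infty\le q^{-1/3}$, and (P2) and (P3) hold after the step, then so does (P5).*

*Proof.* The matrix $AA^T$ is diagonal with entries in $[1,2]$. By (P2), (P3) and (P5), the matrix $Q-AA^T$ is tridiagonal with entries $O(q^{-1/4})$. The Neumann series gives
$$(Q^{-1})_{kk}\asymp1,\qquad |(Q^{-1})_{jk}|\le2(Cq^{-1/4})^{|j-k|}.\tag{4.2}$$

Head $D_k$ contributes to $\alpha_tAS^{-1}Zw$ only in rows $k-1$ and $k$. Each contribution is at most $2\gamma_k\alpha_t\sum_{D_k}z_i|w_i|$. The values of $\sigma$ on $D_j$ are at most $2\gamma_j(|u_{j-1}|+|u_j|)$, and $\gamma_j/\gamma_k\le C^{|j-k|}$. With (4.2), this proves the pointwise bounds for individual heads in (a) and (b). The squared norm in (a) equals $u'^TQu'$, where $u'$ is the corresponding part of $u$, and so it is at most $C\gamma_t^2L_t^2$.

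We have $\gamma_k^2\sum_{D_k}z_i=O(1/\ell)$. By (P2), the pads contribute $O(\alpha_t)$ to each row. Summing gives $|\sigma''|\le C\alpha_t$ on heads. The norm bound in (b) holds because (2.1) is a projection. On a pad, constancy gives $|\sigma''|\le2N^{-1/2}\|\sigma''\|_z\le\alpha_t$.

On $D_{t+1}$ we have $\sigma=\lambda_t\gamma_{t+1}u_t$, and (4.2) gives $u_t'\asymp\gamma_tL_t$. This proves (c).

For (d), use the values after the step. They satisfy $\|s-e\|_\infty\le2q^{-1/4}$. From $s=e-A^Ty$, $A(z/s)=0$ and $Ae=0$ we get
$$AZS^{-1}A^Ty=-A(z-e).$$
The matrix on the left also satisfies (4.2). Row $k$ of the right side is $O(q^{1/8}\gamma_kH_k)$, and hence so is $y_k$. Thus $|s-1|\le Cq^{1/8}\kappa$ on heads and $|s-1|\le q^{-9}$ on pads. ∎

We record two consequences. Every step below satisfies $L_t\le q^{1/8}H_t$, $\|\sigma'\|_z^2\le q$ and $\|\sigma''\|_z^2\le q$. Call pads, idle coordinates and heads with $j<t-\ell^2$ *quiet*. Part (a) and constancy on pads give
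$$|\sigma'|\le q^{-9}\ \text{on quiet coordinates},\qquad |\sigma|\le q^{-9}\ \text{on pads},$$
$$\|\sigma^2\|_{2,\mathrm{quiet}}\le C\alpha_t^2\sqrt{\Gamma_t}+q^{-8}.\tag{4.3}$$

Next consider $D_{t+1}$, where $z^+=1-\sigma^2+O(q^{-11})$. Suppose that $\sigma=\tilde O(q^{-1/2})$ there, and put $d=q\sigma^2/2$. Then $1+w^+=e^d(1+\tilde O(1/q))$. Let $G_{\rm new}$ be the contribution of $D_{t+1}$ to (2.3). If $d\le1$, then $G_{\rm new}=O(m_{t+1}/a_t)$. If $d\ge1$, then
$$R_{t+1}=m_{t+1}(e^d-1)\big(1+\tilde O(1/q)\big),\qquad G_{\rm new}=-\frac{4d}{a_t}R_{t+1}\big(1+\tilde O(1/q)\big).\tag{4.4}$$

**Lemma 4.3 (ordinary step).** *Assume (4.1) and (P1)–(P5). Let $\alpha_t$ satisfy*
$$q^{-3/2}\le a_t\le\ell^{-2},\quad L_t\asymp H_t,\quad R_t\le C\ell^{-3}\Gamma_t,\quad a_t\Gamma_t\ge\sqrt q\,m_{t+1}.$$
*Then there is $\lambda_t\in[0,1]$ for which exact line search returns $\alpha_t$. After the step, (P1)–(P5) hold, $z=1+(1+o(1))L_t/m_t$ on $D_t$, and*
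$$\frac{a_t\Gamma_t}{9\ell}\le R_{t+1}\le\frac{a_t\Gamma_t}{\ell},\qquad \Gamma_{t+1}=\big(1+O(\ell^{-2})\big)\Gamma_t.\tag{4.5}$$

*Proof.* We drop the index $t$ from $\alpha,a,L,H,R,\Gamma$. For every $\lambda_t$ we have $|\sigma|\le C\kappa$, so the step is feasible. Since $L/m_t\ge ch_0$, the claim about $D_t$ follows from (2.2).

Call the coordinates outside $D_t\cup D_{t+1}$ *passive*. For these, apply Lemma 2.1(iii) with $(1+\sigma)\alpha$ in place of $\alpha$, and then subtract $z\sigma^2$. This gives $z^+\le\max\{z,1\}$ and the following three facts.

* On pads and idle coordinates, the contraction $caq^{-11}$ exceeds $2\sigma^2$. So (P2) persists.
* On quiet heads, $\sigma^2=o(\alpha)$, while the contraction at $z=1-1/q$ is at least $c\alpha$. So $z^+\ge1-1/q$.
* On recent heads, $z^+/z=1-\tilde O(1/q)$. So (P4) persists.

On quiet coordinates, $|w^+-w|\le Cq(\alpha|w|+\sigma^2)$. Recent heads stay high. By (4.3), the passive coordinates therefore satisfy
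$$\|w^+-w\|_z\le C\ell^{-2}\sqrt\Gamma.\tag{4.6}$$
Outside $D_{t+1}$ we have $|w^+|\le C$. The terms of (2.3) containing $\sigma^2$ there sum to $O(\kappa H/\alpha+\alpha\Gamma)=o(\Gamma)$. The other terms on $D_t$ sum to $O(R)=o(\Gamma)$. Hence, uniformly in $\lambda_t$,
$$G(\alpha)=(1+o(1))\Gamma+G_{\rm new}.$$

For $d\le1$, and in particular at $\lambda_t=0$, this is positive. At $\lambda_t=1$, Lemma 4.2(c) gives $d\ge c\ell^2$, so it is negative. Choose $\lambda_t$ with $G(\alpha)=0$. Then
$$4d(e^d-1)=(1+o(1))\,a\Gamma/m_{t+1},\qquad \sqrt q\le a\Gamma/m_{t+1}\le q^2.$$
Thus $(1/2-o(1))\ell\le d\le2\ell$, and (4.4) gives the bounds on $R_{t+1}$. Properties (P3) and (P5) now follow.

The estimate for $\Gamma_{t+1}$ follows from (4.6). Indeed, $D_t$ adds only $O(m_t+H)=O(\alpha R/h_0)=O(q^{-1/2}\Gamma)$, and the share of $D_{t+1}$ in $\Gamma$ was negligible. ∎

## 5. The lower bound for the whole run

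We prove Theorem 1.1(b) by showing that every outer iteration is long and recreates the state from which it began. This *entry state* has the following properties, just after the update of $\mu$:

* (P1)–(P5) hold and $z\le1+q^{-1/3}$;
* $m_t=1$, $H_t=h$ and $R_t=(1+o(1))\ell^6\sqrt q$;
* $\Psi$ was $o(1)$ before the update.

At least $n/2$ coordinates will always be idle, as we check in Step 8. In the entry state they have $z=1+(1+o(1))\theta$, so $\Gamma_t\asymp q^2$.

In ordinary steps we choose a planned value $\hat a_{t+1}\le\ell^{-2}$ before step $t$ and set
$$H_{t+1}=\frac{\Gamma_ta_t\hat a_{t+1}}{q\ell}.\tag{5.1}$$
By (4.5),
$$H_{t+1}/9\le\hat a_{t+1}R_{t+1}/q\le H_{t+1}.\tag{5.2}$$
Unless stated otherwise, we take $a_{t+1}=\hat a_{t+1}$ and $m_{t+1}=\lceil H_{t+1}/h\rceil$. Such a head is lifted to at most $1+(1+o(1))h$.

The third hypothesis of Lemma 4.3 propagates by (4.5). The fourth follows from (4.1) and (5.1), since $a_t\Gamma_t/m_{t+1}\ge cq\ell^3h_0$. So we need only check (4.1) and the range of $a_t$. The *duration* of a sequence of steps means the sum of their step sizes.

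**Step 1. The starting point.** Take $D_1=\{1\}$, $H_1=h$, $s=e$ and $x=e-\xi(e_1-\gamma_1o_1)$, where $e_1$ is the first unit vector. Then $x\perp o_1$. Choose $\xi=(1+o(1))\ell/q$ so that $x_1w(x_1)=\ell^6\sqrt q$. On the pads, $|x-1|\le\xi\gamma_1N^{-1/2}=o(q^{-11})$. Also $\Psi=o(1)$ and $\|x-e\|\le\xi$. The first update produces the entry state.

**Step 2. Lifting a tall head.** Consider the first $J=\lceil5\ell\rceil$ steps of an outer iteration. At the odd-numbered ones, use $a=\ell^{-2}$. At the second, use $a=q\ell^3h/\Gamma$, with $\Gamma$ taken from the first step. At later even-numbered ones, double the preceding even value, subject to the cap $\ell^{-2}$.

By (4.5), $\Gamma$ changes by a factor $1+o(1)$ over these steps, so $\Psi\ge cq$. The second value of $a$ exceeds $q^{-3/2}$, and the cap is reached before step $J-1$. The first two values of $H$ equal $h$. Later ratios of consecutive values lie in $[1-O(\ell^{-2}),3]$, and $H\asymp q\ell^{-5}$ at step $J$. Thus (4.1) holds.

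Give the head lifted in step $J$ the size $M$, and call it the *tall head*. Its common value $z^*$ then satisfies $Mz^*\asymp q\ell^{-5}$. As long as $z^*\ge1+h_0/2$, it ensures $\Gamma\ge(1-o(1))M$ and $\Psi\ge cMh_0>\tau$.

**Step 3. The slow descent.** From step $J$ on, plan
$$\hat a_{t+1}=\max\big\{a_t/2,\ (q\ell h/\Gamma_t)^{1/2}\big\}.$$
The second term lies between $cq^{-3/4}$ and $2\ell^{-3}$, and it changes by a factor $1+o(1)$ per step. The first term is therefore the maximum only during the initial $O(\ell)$ steps. Also $a_{t+1}\asymp a_t$ and $H_{t+1}\ge(1-o(1))h$, so (4.1) holds.

By (2.2) and Lemma 4.2, after a duration $T$ the quantity $\log z^*$ has fallen by $(1+o(1))T+O(\kappa^2)$. While $T\le1/10$, we thus have $\Gamma\ge cq\ell^{-5}$. After the initial halving, this gives $\alpha_t\le C\ell^5q^{-5/4}$. The halving steps have duration at most $1/q$. Hence this outer iteration contains at least
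$$c\,q^{5/4}\ell^{-5}\tag{5.3}$$
steps.

It remains to bring $\Psi$ below $\tau$ and restore the entry state.

**Step 4. Levelling.** Put $\eta=z^*-1$. When $h_0<\eta\le5h$ at the start of step $t$, plan $\hat a_{t+1}=(q\ell h/\Gamma_t)^{1/2}$ and take $m_{t+1}=\lceil H_{t+1}/\eta\rceil$. We call $D_{t+1}$ a *level head*. When its turn comes, choose the actual step size $\alpha$ to solve
$$z(1+\alpha w)=z^*(1-\alpha)+q^{-3/4},$$
where $z$ and $w$ are the values on that head. Then $L_{t+1}=(1+o(1))m_{t+1}\eta$.

By (5.2),
$$1-o(1)\le a_{t+1}/\hat a_{t+1}\le(9+o(1))(1+\eta/H_{t+1}).$$
On the other hand, $H_{t+1}=(1+o(1))h\,a_t/\hat a_t$. The lower bound on $a_t/\hat a_t$ gives $H_{t+1}\ge(1-o(1))h$, and the upper bound is then an absolute constant. So $a\asymp\hat a$ and $L\asymp H\asymp h$, and Lemma 4.3 applies.

The ratio of a lifted level head to $z^*$ changes by $O(\alpha|\sigma|+\sigma^2)$ per step, apart from negligible terms. By Lemma 4.2, these changes and the initial error sum to $\tilde O(1/q)$. Thus all lifted level heads satisfy
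$$z=z^*+(1+o(1))q^{-3/4}.\tag{5.4}$$

**Step 5. The other coordinates settle.** Let $\mathcal S$ be a set of coordinates that remain passive during a stretch of the steps in Steps 3 and 4. Suppose they start with $z\le1+\eta'$, where $\eta'\le6h$. After a duration $\eta'+h$, they are quiet and satisfy $|z-1|\le1/q$. From then on, (4.3) shows that $X=q\|z-e\|_{2,\mathcal S}$ obeys
$$X^+\le(1-ca)X+Ca\alpha\sqrt\Gamma+2q^{-7}.$$
Initially $X\le Cq$. After a further duration $h$, therefore,
$$X\le Cq^{-1}\sqrt{\Gamma_{\max}},\tag{5.5}$$
where the maximum is over the stretch.

Consider a step with $z^*\le3$ and the preceding window of duration $9h$. At the start of the window, all passive coordinates outside the tall head have $z\le1+6h$. This includes those inherited from the entry state, because a duration greater than $1$ has elapsed. Since $m_t\le C\alpha_tR_t/h_0$, the number of coordinates lifted in the window is at most
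$$C(h/h_0)\ell^{-3}\Gamma_{\max}=C\ell^{-1}\Gamma_{\max}.$$
Applying (5.5) to the other coordinates gives $\Gamma\le3M+\Gamma_{\max}/2$. Iterate this over $\lceil\ell^2\rceil$ windows, whose total duration is $o(1)$. We obtain $\Gamma\asymp M$ whenever $z^*\le2$.

During levelling, then, $a\asymp\ell^{-3}$. There are $O(\ell^7\sqrt q)$ levelling steps, so the level heads contain $O(\ell^9\sqrt q)=o(M)$ coordinates in total.

At the first step $t$ with $\eta\le h_0$, choose $m_{t+1}=1$ and $H_{t+1}=h$. Lemma 4.3 applies because $a_t\Gamma_t\asymp\ell^8\sqrt q$. It gives $R_{t+1}\asymp\ell^{-4}M$, and now $z^*=1+(1+o(1))h_0$.

Let $\mathcal H$ consist of the tall head and the level heads. Let $\mathcal S$ consist of all other coordinates except the head about to be lifted. Levelling lasted $(5-o(1))h$, so (5.5) with $\eta'=2h$ gives
$$X=\tilde O(q^{-3/4}).\tag{5.6}$$

Three steps remain in this outer iteration. Each uses a new head of size one with $H=h$, which we remove from $\mathcal S$. Each head joins $\mathcal H$ once it has been lifted. By (2.2) and (4.3), these steps satisfy
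$$X^+\le C(1+a)X+Cq\alpha^2\sqrt M+2q^{-7}.\tag{5.7}$$

**Step 6. Two preparatory steps.** We want to finish with a long step. For this, $R$ must first be made small, since otherwise the long step would lift its head too far.

Both preparatory steps will have $c\ell^{-7}\le a\le3\ell$ and $h\le L\le C\ell^4h$. Then $\|\sigma\|_z=\tilde O(q^{-1/2})$, so (5.4) and (5.6) persist, and $\mathcal H$ stays high. On $\mathcal H$ we have $z=1+\tilde O(q^{-1/2})$, while $w$ and $w^+$ equal $-1$ up to negligible errors. Also $\|\sigma\|_z^2/\alpha=\tilde O(1)$.

In (2.3), the set $\mathcal H$ therefore contributes $|\mathcal H|+\tilde O(1)$. The head being lifted contributes $-R+\tilde O(1)$, and $\mathcal S$ contributes $\tilde O(1)$. Hence
$$G(\alpha)=|\mathcal H|-R+\tilde O(1)+G_{\rm new}.\tag{5.8}$$
In both steps we shall have $|\mathcal H|-R\ge q^{1/10}/2$. As in Lemma 4.3, $G(\alpha)$ is then positive for $d\le1$ and negative at $\lambda=1$. So some $\lambda$ makes $\alpha$ the exact line search step.

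For the first step, put $R^*=|\mathcal H|-q^{1/10}$ and choose
$$a=\frac{4R^*\log(1+R^*)}{|\mathcal H|-R}=(2+o(1))\ell.$$
Then $L\asymp\ell^4h$. By (4.4) and (5.8),
$$d(e^d-1)=R^*\log(1+R^*)\big(1+\tilde O(q^{-1/2})\big).$$
The next value of $R$ is therefore $R^*+\tilde O(1)$.

For the second step, we now have $|\mathcal H|-R=q^{1/10}+\tilde O(1)$. Choose $\alpha=h/R$, so that $L=h$ and $a\asymp\ell^{-7}$. By (4.4) and (5.8), the next value of $R$ satisfies $R\asymp\ell^{-8}q^{1/10}$.

On pads and idle coordinates, constancy gives $|z-1|\le q^{-11}X$. Thus (P2) holds after both steps. Properties (P3)–(P5) follow from (5.4), (5.6) and Lemma 4.2(d).

**Step 7. The long step.** Put $\alpha_0=1-1/z^*=(1+o(1))h_0$, and consider step sizes $\alpha=\alpha_0+\tilde O(1/q)$. For these, $L\asymp\ell^{-6}q^{-2/5}$. Lemma 4.2 gives $\|\sigma\|_\infty=\tilde O(q^{-2/5})$ and $\|\sigma\|_z^2/\alpha=\tilde O(1)$.

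By Lemma 4.2(c), we can choose $\lambda$ so that $e^d-1=\ell^6\sqrt q$ at $\alpha=\alpha_0$. Since $d$ is proportional to $\alpha^2$, it changes by only $o(1)$ over the range considered. Thus the next value of $R$ is $(1+o(1))\ell^6\sqrt q$, and $G_{\rm new}=\tilde O(1)$.

Since $\sigma^2=\tilde O(q^{-4/5})$, relation (5.4) persists. The two preparatory heads were lifted by at least $(1-o(1))h$, so they stay high. The current head is lifted to $1+(1+o(1))L$.

Next consider the heads in $\mathcal S$. They all precede the first level head in the numbering. The first $\lceil\ell^2\rceil$ level heads and the tall head satisfy $\gamma_k^2\sum_{D_k}z_i\le C\kappa/h$. Later heads have negligible influence on $\mathcal S$, by the decay in Lemma 4.2. The part of $\sigma$ caused by $w$ on $\mathcal S$ has norm $O(\alpha X)$. So on the heads in $\mathcal S$,
$$|\sigma|\le Ch_0\kappa/h=C\ell^{-1}q^{-1/2},\qquad q|z^+-1|\le CaX+C\ell^{-2}=o(1).$$
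On pads and idle coordinates,
$$|z^+-1|\le Caq^{-11}X+2q^{-18}=o(q^{-11}).$$
By (5.6) and (5.7), $X^+=\tilde O(q^{1/4})$.

These estimates show that all coordinates outside the tall head together contribute $o(M)$ to (2.3).

On the tall head, $z^+=z^*(1-\alpha)+\tilde O(1/q)$ and $dz^+/d\alpha=-1+o(1)$. It therefore passes through $1+1/q$ and then $1-1/q$ within the range considered. At these two points it contributes at least $cM$ and at most $-cM$ to $G$, respectively. Hence exact line search stops between them.

After this step, the contributions to $\Psi$ are as follows.

| Coordinates | Contribution |
|---|---|
| Tall head | $O(M/q)$ |
| Level heads | $O(Mq^{-3/4})$ |
| The three lifted single heads | $\tilde O(q^{-2/5})$ |
| New head | $\tilde O(q^{-1/2})$ |
| $\mathcal S$ | $O((X^+)^2/q)=\tilde O(q^{-1/2})$ |

Thus $\Psi=o(1)\le\tau$, and the outer iteration ends.

The estimates above give (P2) and (P3), and Lemma 4.2(d) gives (P5). Every recent head has $z\ge1+q^{-3/4}/2$, so (P4) holds. Since $\theta\le q^{-22}$, the next update preserves these properties and produces the entry state.

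**Step 8. Conclusion.** By Lemma 4.1, each partial construction is a run of the algorithm on the problem built so far. The proof of Theorem 1.1(a) bounds its length by $Cq^{5/4}\sqrt n\log(n/\varepsilon)$. Each block has at most $5N$ coordinates. The total number of coordinates used is thus at most
$$Cq^{85/4}\sqrt n\log(n/\varepsilon)\le n/2,$$
as required.

The construction therefore continues until the algorithm stops. On the final problem, every outer iteration satisfies (5.3). This proves Theorem 1.1(b). ∎

## 6. Concluding remarks

For a constant threshold, the exponent $3/2$ of $q$ in the small-update bound of [1] can be lowered to $1$ for the default step and to $5/4$ for exact line search. Neither exponent can be lowered further, even when the cost is averaged over the whole run. In particular, the value $q\asymp\log n$ used for large updates does not give the small-update bound $O(\sqrt n\log(n/\varepsilon))$ with either rule.

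Our example depends on $q$, $n$ and $\varepsilon$, and its off-centre start is essential. From $x=s=e$, exact line search returns to the central path of the same problem in one step after each update. We have not determined the worst case for exactly centred starting points, or the best total complexity over all step size rules.
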